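\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\usepackage[letterpaper,hmargin=1.0in,vmargin=1.0in]{geometry}
\usepackage{palatino}
\parskip \smallskipamount

\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title[Monotonicity of average singular values: a short proof]{A short proof of the monotonicity of average singular values of complex Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of a theorem of Baslingker--Dan and Hutn\'{\i}k on the normalized $k$-th moment of the Laguerre unitary ensemble with fixed real shape $\alpha\geq 0$. As the dimension grows, this moment strictly decreases if $0<k<1$ or $k>2$. For $1<k<2$ it strictly increases if $\alpha=0$ and strictly decreases if $\alpha$ exceeds an explicit threshold. For $k=1,2$ it is constant if $\alpha=0$ and strictly decreases otherwise. The case $k=\frac12$, $\alpha=0$ was conjectured by Bandeira, Kennedy and Singer. Starting from the one-point density and the classical differentiation formula for Laguerre polynomials, the proof uses only one integration by parts, telescoping and convexity.
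\end{abstract}

\maketitle

\section{Introduction and main result}

Consider an $n\times(n+\alpha)$ matrix $X$ whose entries are independent standard complex Gaussians. Its squared singular values $\lambda_1,\dots,\lambda_n$ form the Laguerre unitary ensemble, which has density proportional to
\begin{align}\label{eq: density}
\prod_{i=1}^n\lambda_i^{\alpha}e^{-\lambda_i}\prod_{i<j}(\lambda_i-\lambda_j)^2
\end{align}
on $(0,\infty)^n$ \cite{F10}. We take \eqref{eq: density} as the definition of the ensemble for every real $\alpha\geq0$. For real $k>0$ and $n\geq 1$, put
\begin{align*}
Q_{k,\alpha}(n)=\E\left[\sum_{i=1}^n\lambda_i^k\right],\qquad C_{k,\alpha}(n)=\frac{Q_{k,\alpha}(n)}{n^{k+1}}.
\end{align*}
When $\alpha$ is an integer, $C_{\frac12,\alpha}(n)$ is the expected average singular value of $X/\sqrt n$.

In their work on the little Grothendieck problem, Bandeira, Kennedy and Singer \cite[Conjecture 8]{BKS16} predicted that $C_{\frac12,0}(n)$ decreases with $n$. Hutn\'{\i}k \cite{H26} confirmed this, and its analogue for all integers $\alpha\geq 0$, building on an identity of Abreu \cite{A26}. Baslingker and Dan \cite{BD26} found a much shorter argument that covers real $\alpha\geq0$, and Abreu and Patil \cite{AP26} obtained two-sided bounds on the decrements for $\alpha=0$. The result for general $k$, Theorem \ref{thm: main} below, is due to Baslingker and Dan \cite{BD26} and to Hutn\'{\i}k \cite{H26N}.

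Both proofs of Theorem \ref{thm: main} quote a recursion in $n$ from Cunden, Mezzadri, O'Connell and Simm \cite{CMOS19}. There it is obtained by writing the integer moments as ${}_3F_2$ series, passing to non-integer $k$ by Carlson's theorem, and applying the recurrence of the continuous dual Hahn polynomials. Huang, Wei, Wei and Forrester \cite{HWWF26} have since derived it from the Toda equation for a deformed Hankel determinant. Given the recursion, \cite{BD26} computes the first two terms of the sequence and studies two auxiliary functions through their second derivatives, while \cite{H26N} uses a fourth-order Taylor remainder and binomial series.

We follow the same plan and shorten both halves of it. The recursion is read off from a single integration by parts, directly for real $k$ and $\alpha$. All cases of the theorem then follow from one function, written in a form whose sign is evident from convexity. No hypergeometric series or analytic continuation is needed, no moment is evaluated, and $n=1$ requires no separate treatment.

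Several ingredients are borrowed. Integration by parts is a familiar source of recursions in the order $k$ \cite{HT03,L04}, and the first identity in \eqref{eq: two cases} is an integrated form of a derivative formula in \cite[Section 6]{HT03}. The sum \eqref{eq: sum} is a compact form of \cite[Proposition 2.1]{H26N}. Abreu and Patil \cite[Section 4]{AP26} use the average \eqref{eq: average} with Jensen's inequality for $(k,\alpha)=(\frac12,0)$. The idea of bounding a concave function by its chord when $1<k<2$ is from \cite{BD26}.

\begin{theorem}[\cite{BD26,H26N}]\label{thm: main}
Let $k>0$ and $\alpha\geq0$ be real, and regard $C_{k,\alpha}(n)$ as a sequence in $n\geq 1$.
\begin{enumerate}
\item If $0<k<1$ or $k>2$, it is strictly decreasing.
\item If $1<k<2$, it is strictly increasing when $\alpha=0$, and strictly decreasing when
\[
\alpha>\alpha_0:=\frac{k(k+1)}{2^{k+1}-2}-1=\frac{k^2+k+2-2^{k+1}}{2^{k+1}-2}.
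\]
\item If $k\in\{1,2\}$, it is constant when $\alpha=0$, and strictly decreasing when $\alpha>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $Q_n=Q_{k,\alpha}(n)$, with $Q_0=0$, and $\delta^2y_n=y_{n+1}-2y_n+y_{n-1}$ for any sequence $y$. Let $p_j=(-1)^j\sqrt{j!/\Gamma(j+\alpha+1)}\,L_j^{(\alpha)}$ be the orthonormal Laguerre polynomials, with $p_{-1}=0$. Set
\[
b_j=\sqrt{j(j+\alpha)},\qquad M_{i,j}=M_{j,i}=\int_0^\infty x^{k+\alpha}e^{-x}p_i(x)p_j(x)\,dx.
\]
We quote two textbook facts. First, the one-point density of \eqref{eq: density} is $x^\alpha e^{-x}\sum_{j=0}^{n-1}p_j(x)^2$ \cite[Section 5.1]{F10}, so that $Q_n=\sum_{j=0}^{n-1}M_{j,j}$. Second, for $j\geq0$,
\begin{align}\label{eq: laguerre}
xp_j'=jp_j+b_jp_{j-1}=(x-j-\alpha-1)p_j-b_{j+1}p_{j+1}.
\end{align}
These two equalities are the differentiation formula and the three-term recurrence \cite[(5.1.14), (5.1.10)]{S75}.

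\emph{The recursion.} Using the first expression in \eqref{eq: laguerre} for $xp_i'$ and the second for $xp_j'$, we get
\[
\left(x^{k+\alpha+1}e^{-x}p_ip_j\right)'=x^{k+\alpha}e^{-x}\big((k+i-j)p_ip_j+b_ip_{i-1}p_j-b_{j+1}p_ip_{j+1}\big).
\]
The left side integrates to zero over $(0,\infty)$. Hence, for $i,j\geq0$,
\begin{align}\label{eq: parts}
(k+i-j)M_{i,j}=b_{j+1}M_{i,j+1}-b_iM_{i-1,j}.
\end{align}
Let $n\geq1$. Summing \eqref{eq: parts} over $i=j=0,\dots,n-1$, and taking $(i,j)=(n,n-1)$, give respectively
\begin{align}\label{eq: two cases}
kQ_n=b_nM_{n-1,n},\qquad (k+1)M_{n,n-1}=b_n(M_{n,n}-M_{n-1,n-1})=b_n\,\delta^2Q_n.
\end{align}
Eliminating $M_{n-1,n}=M_{n,n-1}$ leaves the recursion of \cite{CMOS19},
\begin{align}\label{eq: recursion}
\delta^2Q_n=\frac{k(k+1)}{n(n+\alpha)}\,Q_n.
\end{align}

\emph{Comparison with $u_n=n^{k+1}$.} Let $T$ be the difference of two independent uniform variables on $(0,1)$, so that $|T|<1$ and $\E[T]=0$. For $n\geq1$, integrating twice shows that
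\begin{align}\label{eq: average}
\delta^2u_n=k(k+1)\int_0^1\!\!\int_0^1(n+y-z)^{k-1}\,dy\,dz=k(k+1)\,\E\left[(n+T)^{k-1}\right].
\end{align}
The quantity $D_n=u_{n+1}Q_n-u_nQ_{n+1}$ has the sign of $C_{k,\alpha}(n)-C_{k,\alpha}(n+1)$ for $n\geq 1$. It satisfies $D_0=0$ and $D_n-D_{n-1}=Q_n\,\delta^2u_n-u_n\,\delta^2Q_n$. So, by \eqref{eq: recursion} and \eqref{eq: average},
\begin{align}\label{eq: sum}
D_n=k(k+1)\sum_{j=1}^nj^{k-1}Q_j\,h(1/j),\qquad\text{where}\quad h(s)=\E\left[(1+sT)^{k-1}\right]-\frac1{1+\alpha s}.
\end{align}
Since $Q_j>0$ for $j\geq1$, it remains to find the sign of $h$ on $(0,1]$.

\emph{The sign of $h$.} If $0<k<1$ or $k>2$, then $t^{k-1}$ is strictly convex on $(0,\infty)$. By Jensen's inequality the expectation in \eqref{eq: sum} exceeds $1$, so $h>0$. This is (1). If $k\in\{1,2\}$, the expectation equals $1$, so $h(s)=\alpha s/(1+\alpha s)$. This is (3).

If $1<k<2$, then $t^{k-1}$ is strictly concave and the expectation is less than $1$, so $h<0$ when $\alpha=0$. For any $\alpha\geq 0$, both $(1+sT)^{k-1}$ and $-1/(1+\alpha s)$ are concave in $s\in[0,1]$, and therefore so is $h$. Using $h(0)=0$, and then \eqref{eq: average} at $n=1$, we obtain
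\[
\frac{h(s)}s\geq h(1)=\frac{2^{k+1}-2}{k(k+1)}-\frac1{1+\alpha}=\frac1{1+\alpha_0}-\frac1{1+\alpha}.
\]
Thus $h>0$ when $\alpha>\alpha_0$, and (2) follows.
\end{proof}

Theorem \ref{thm: main} leaves out the range $1<k<2$, $0<\alpha\leq\alpha_0$. Hutn\'{\i}k \cite[Section 4]{H26N} studies it by locating, for each $n$, the value of $\alpha$ at which the decrement changes sign. The following description for fixed $\alpha$ can be extracted from that analysis. We record it because it follows from \eqref{eq: sum} in a few lines.

\begin{proposition}
Let $1<k<2$ and $\alpha>0$. There is an integer $N\geq1$ such that
\[
C_{k,\alpha}(1)<\dots<C_{k,\alpha}(N)\geq C_{k,\alpha}(N+1)>C_{k,\alpha}(N+2)>\cdots,
\]
and $N=1$ exactly when $\alpha\geq\alpha_0$.
\end{proposition}

\begin{proof}
The function $h$ in \eqref{eq: sum} is now strictly concave with $h(0)=0$, so $j\,h(1/j)$ increases strictly to $h'(0)=\alpha>0$. Also $Q_j\geq Q_1$, because every $M_{i,i}$ is positive. For large $j$, the $j$-th term of \eqref{eq: sum} is therefore at least a fixed positive multiple of $j^{k-2}$, and so $D_n\to\infty$. Let $N$ be the least $n\geq1$ with $D_n\geq0$. Then $D_{N-1}\leq0\leq D_N$, which forces $h(1/N)\geq0$. Hence $h(1/j)>0$ for $j>N$, and $D_n>0$ for $n>N$. Finally, $N=1$ means $h(1)\geq0$, that is, $\alpha\geq\alpha_0$.
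\end{proof}

\end{document}
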